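\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}

\title{\bf A Short Proof of the Error Bound for Deep Regression with Repeated Measurements under Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Xing and Xu (2026) bound the target risk of a rectified linear unit (ReLU) network fitted to repeated measurements by weighted least squares, where the weights come from a network estimate of the density ratio. We give a short, self-contained proof of their main bound, with the same estimators, the same network sizes and the same dependence on the upper and lower bounds of the ratio. One exponential moment inequality serves both stages of the procedure. One completion of a square controls the subject effects, the error in the weights and the variance of the loss together. The approximating network needs no triangulation and uses a number of multiplications that does not grow with the accuracy. The bounds for a known density ratio follow from the same argument. We also make explicit two points left open in the original statement: the balance of the cluster sizes, and a logarithmic factor in the sample size needed to estimate the ratio.
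\end{abstract}

\section{Introduction}

In a repeated measurements study, each of $n$ subjects is observed several times, and the responses of one subject share a random effect. With $N$ observations in total and a $\zeta$-smooth mean function of $d$ variables, the optimal squared error has order $n^{-1}+N^{-2\zeta/(2\zeta+d)}$. \citet{CY} identified this rate for $d=1$. \citet{YYZ} treated general $d$ and attained the rate, up to logarithms, with ReLU feedforward neural networks (FNNs).

Under covariate shift, responses are available from a source population, but the error is measured in a target population with a different covariate distribution. A common remedy is to weight the loss by the density ratio, which can itself be estimated by least squares \citep{KHS}. \citet{Feng} analyzed this two-stage procedure for deep quantile regression, and \citet{KM} extended their analysis to dependent sequences. \citet{WXX}, hereafter WXX, analyzed it for repeated measurements. Their main result, Theorem 4 of their paper, concerns an unknown bounded ratio. Its proof runs a Bernstein argument with an independent copy of the data for each stage, and uses the VC dimension bound of \citet{BHLM}. The term containing the subject effects is referred to a proof in \citet{YYZ}, and the network construction relies on lemmas of \citet{Feng}.

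The work closest in method to ours is \citet{Li}, which studies repeated measurements without covariate shift. Li conditions on the subject effects, bounds their average in $L_2$, and handles the remaining process with a finite net and a conditional Bernstein inequality. We use the same conditioning. Li's theorem assumes uniformly bounded effects and has no covariate-dependent weights, so it does not cover the present setting. Its network rates rest on the approximation theorem of \citet{SH}.

Our proof simplifies the argument in three ways.
\begin{itemize}
\item[1.] A single identity, \eqref{eq:square}, absorbs the subject effects, the error of the estimated ratio and the variance of the loss. There is no separate empirical process for the subject effects, and no separate passage from estimated to true weights. The weights need not even be positive.
\item[2.] Both stages follow from Lemma \ref{lem:exp}, which uses only $e^{-u}\le 1-u+u^2$ and Jensen's inequality. Symmetrization, localization, tail integration and VC theory are not needed.
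\item[3.] The approximating network is built directly from a closed-form partition of unity. Its size is smaller by a logarithmic factor than in WXX, and this saving is what gives the logarithmic exponent in their main bound.
\end{itemize}
The proof of the main bound \eqref{eq:main} quotes no result on empirical processes or neural networks. The classical entropy bound for H\"older balls is used once, for the supplementary assertion \eqref{eq:simple}.

Section \ref{sec:model} sets up the model and the estimators. Section \ref{sec:theory} states the results and compares them with those of WXX, and Section \ref{sec:end} concludes. The Appendix contains the proofs.

We write $\Omega=[0,1]^d$, $\|\cdot\|_\mu$ for the $L_2(\mu)$ norm, and $\sigma(u)=\max\{u,0\}$. The covering number $\cN(\epsilon,\cG)$ is the least cardinality of a subset of $\cG$ that comes within supremum distance $\epsilon$ of every member of $\cG$. As in WXX, $a\lesssim b$ means $a\le Cb$ for all sufficiently large sample sizes, and $a\asymp b$ means $a\lesssim b\lesssim a$. The constant $C$ may depend on $d,\zeta,\alpha,\delta,B,B_1,B_2,B_3$ below and on the constants in the network specifications. It does not depend on $\Gamma$, $M$, $\xi$, $\kappa_\delta$ or the cluster sizes.

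\section{Model Estimation}\label{sec:model}

Let $P$ and $Q$ be the source and target covariate distributions on $\Omega$, and let $r=dQ/dP$. The regression sample is
\begin{equation}\label{eq:model}
Y_{ij}=f_0(X_{ij})+f_i(X_{ij})+\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le m_i,
\end{equation}
where $X_{ij}\sim P$, $\E[\varepsilon_{ij}\mid X_{ij}]=0$, and $\E f_i(x)=0$ for $P$-almost every $x$. We also have the covariates $U_1,\dots,U_{N_2}\sim P$ of held-out source subjects, and the covariates $V_1,\dots,V_{N_Q}\sim Q$ of the target subjects. The random functions $f_i$, the pairs $(X_{ij},\varepsilon_{ij})$ and the vectors $U_k,V_k$ are mutually independent. This is the random design of \citet{YYZ}, which the proofs of WXX also use. Put
\[
N=\sum_{i=1}^n m_i,\qquad \bar f=\sum_{i=1}^n\frac{m_i}{N}f_i,\qquad
n_*=\frac{N^2}{\sum_i m_i^2},\qquad \frac1{N_r}=\frac1{N_2}+\frac1{N_Q}.
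\]
We have $n_*=n$ for equal cluster sizes, and $n_*\asymp n$ whenever $\max_i m_i\lesssim N/n$.

For function classes $\cV,\cF$ and a weight function $w$, take measurable minimizers
\begin{align}
\hat r&\in\arg\min_{v\in\cV}\Big\{\frac1{N_2}\sum_{k=1}^{N_2}v(U_k)^2-\frac2{N_Q}\sum_{k=1}^{N_Q}v(V_k)\Big\},\label{eq:rhat}\\
\hat f_w&\in\arg\min_{f\in\cF}\frac1N\sum_{i,j}w(X_{ij})\{Y_{ij}-f(X_{ij})\}^2.\label{eq:fhat}
\end{align}
When $r$ is unknown, the estimator is $\hat f_{\hat r}$, and our $(n,N)$ is $(n_1^P,N_1^P)$ in WXX. When $r$ is known, no subject is held out, the estimator is $\hat f_r$, and $(n,N)$ is their $(n^P,N^P)$.

A ReLU FNN of depth $\cD$ is a function $A_{\cD}\circ\sigma\circ\cdots\circ\sigma\circ A_0:\Omega\to\mathbb R$ with affine maps $A_l$. Its size is the number of nonzero parameters, biases included.

\begin{definition}[Network class]
A network class bounded by $a$ consists of all ReLU FNNs $\phi$ with depth $\cD$, size at most $\cS$, parameters in $[-\cB,\cB]$ and $\|\phi\|_\infty\le a$. It is \emph{admissible for $N$} if $\cD=\lceil C_0\log N\rceil$ and $N^{c_0}\le\cS,\cB\le N$, where $c_0>0$ is fixed and $C_0$ is a sufficiently large constant.
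\end{definition}

WXX specify $\cD,\cS,\cB$ in $O(\cdot)$ notation. We read these as exact orders, since a class that is too small cannot approximate $f_0$.

\begin{definition}[H\"older class]
Let $\zeta>0$ and $t=\lceil\zeta\rceil-1$. The class $\cH^\zeta(B)$ consists of the functions on $\Omega$ with $\|\partial^\gamma f\|_\infty\le B$ for $|\gamma|\le t$, and $|\partial^\gamma f(x)-\partial^\gamma f(y)|\le B\|x-y\|_\infty^{\zeta-t}$ for $|\gamma|=t$.
\end{definition}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{When the density ratio is unknown}

The assumptions are numbered as in WXX.

\begin{assumption}\label{a:ac} $Q$ is absolutely continuous with respect to $P$.\end{assumption}
\begin{assumption}\label{a:up} $r\le\Gamma<\infty$.\end{assumption}
\begin{assumption}\label{a:hol} $r\in\cH^\alpha(\Gamma)$ for some $\alpha>0$.\end{assumption}
\begin{assumption}\label{a:low} $r\ge M>0$.\end{assumption}
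\begin{assumption}\label{a:mom} $\kappa_\delta=\int r^{2+\delta}\,dP<\infty$ for some $\delta>0$.\end{assumption}
\begin{assumption}\label{a:f} $f_0\in\cH^\zeta(B)$ and $\|f_0\|_\infty\le B_1$.\end{assumption}
\begin{assumption}\label{a:tail} The $f_i$ are continuous, $\E e^{|f_i(X_{ij})|/B_2}\le2$ and $\E e^{|\varepsilon_{ij}|/B_3}\le2$.\end{assumption}

Since $\int r\,dP=1$, we have $M\le1\le\Gamma$ and $\kappa_\delta\ge1$. WXX print Assumption \ref{a:tail} with $1$ in place of $2$, which would force both variables to vanish. Our version is the usual, weaker, sub-exponential condition.

The first result is an oracle inequality for arbitrary weights and an arbitrary bounded class.

\begin{theorem}\label{thm:oracle}
Let Assumptions \ref{a:f} and \ref{a:tail} hold, let $N\ge3$, and let $\cF$ be bounded by $B_1$. Fix $\rho:\Omega\to[0,\xi]$ and put $d\mu=\rho\,dP$. Let $w:\Omega\to[-\xi,\xi]$ be a random function that is independent of the variables in \eqref{eq:model} and vanishes wherever $\rho$ does. Then, with $A=B_1+B_2+B_3$,
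\begin{align*}
\E\|\hat f_w-f_0\|_\mu^2\le{}&4\inf_{f\in\cF}\|f-f_0\|_\mu^2+24\,\E\|\bar f\|_\mu^2+12B_1^2\,\E\|w/\rho-1\|_\mu^2\\
&+\frac{288\,\xi A^2(\log N)^2}{N}\{\log\cN(A/N,\cF)+3\}.
\end{align*}
This holds even if the $f_i$ are neither centered nor independent of each other.
\end{theorem}

For centered, independent effects the cross terms in $\E\|\bar f\|_P^2$ vanish. Also $\E\|f_i\|_P^2\le 2B_2^2$, because $e^{|u|}\ge1+u^2/2$. The cost of clustering is therefore
\begin{equation}\label{eq:cluster}
\E\|\bar f\|_\mu^2\le\xi\sum_i\frac{m_i^2}{N^2}\,\E\|f_i\|_P^2\le\frac{2\xi B_2^2}{n_*}.
\end{equation}
The next theorem controls the approximation error.

\begin{theorem}\label{thm:approx}
Let $f\in\cH^\zeta(B)$ and let $K\ge1$ be an integer. There is a ReLU FNN $\phi$ with
\[
\|f-\phi\|_\infty\le2Bd^tK^{-\zeta}
\]
whose depth is at most $C\log(2dK)$, whose size is at most $Cd^{t+1}(K+1)^d$, and whose parameters are bounded by $C\max\{K,Bd^t\}$. Here $C$ depends only on $\zeta$.
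\end{theorem}

As in WXX, the factors multiplying $K^{-\zeta}$ and the number $(K+1)^d$ of grid points are polynomial in $d$. Accuracy $\epsilon$ now requires size $O(\epsilon^{-d/\zeta})$, against $O(\epsilon^{-d/\zeta}\log(1/\epsilon))$ in their Theorem 2. The latter would add a factor $(\log N)^{2\zeta/d}$ to the approximation error in Theorem \ref{thm:main}. We turn to the ratio estimator.

\begin{theorem}\label{thm:ratio}
Let Assumptions \ref{a:ac}--\ref{a:hol} hold. Let $\cV$ be admissible for $N_r$ and bounded by $\Gamma$, with $\cB\asymp N_r^{d/(2\alpha+d)}$ and $\cS\asymp N_r^{d/(2\alpha+d)}\log N_r$. Then
\[
\E\|\hat r-r\|_P^2\lesssim\Gamma^2N_r^{-2\alpha/(2\alpha+d)}(\log N_r)^3.
\]
The logarithmic factor disappears if \eqref{eq:rhat} is minimized over a suitable finite subclass $\cV_0\subset\cV$, chosen without reference to $r$ or the data.
\end{theorem}

Combining these results gives the main theorem. Write
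\[
\omega_N=N^{-2\zeta/(2\zeta+d)}(\log N)^{10\zeta/(2\zeta+d)}.
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:ac}--\ref{a:low}, \ref{a:f} and \ref{a:tail} hold, and let $\cV$ be as in Theorem \ref{thm:ratio}. Let $\cF$ be admissible for $N$ and bounded by $B_1$, with $\cB\asymp N^{d/(2\zeta+d)}$ and $\cS\asymp N^{d/(2\zeta+d)}(\log N)^{-5d/(2\zeta+d)}$. Whether $\hat r$ is computed over $\cV$ or over $\cV_0$,
\begin{equation}\label{eq:main}
\E\|\hat f_{\hat r}-f_0\|_Q^2\lesssim\Gamma(n_*^{-1}+\omega_N)+\frac{\Gamma^2}{M}N_r^{-2\alpha/(2\alpha+d)}(\log N_r)^3.
\end{equation}
Suppose in addition that
\begin{equation}\label{eq:cond}
N_r\gtrsim\{(\Gamma+1)/M\}^{(d+2\alpha)/(2\alpha)}N^{\zeta(d+2\alpha)/\{\alpha(d+2\zeta)\}}.
\end{equation}
Then, for $\hat r$ computed over $\cV_0$,
\begin{equation}\label{eq:simple}
\E\|\hat f_{\hat r}-f_0\|_Q^2\lesssim\Gamma(n_*^{-1}+\omega_N).
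\end{equation}
The same holds over $\cV$ if the left side of \eqref{eq:cond} is divided by $(\log N_r)^{3(d+2\alpha)/(2\alpha)}$.
\end{theorem}

Inequality \eqref{eq:main} is the bound in Theorem 4 of WXX, with $(\log N_r)^3$ in place of $(\log N_r)^5$. Two points of the comparison need comment.

First, WXX write $n$ for $n_*$. The two have the same order for comparable cluster sizes, as assumed by \citet{YYZ}, from whom WXX take this term. Without some balance the bound with $n$ is false. Take $P=Q$, $f_0=0$, $\varepsilon_{ij}=0$, $B=B_1=1$, and $f_i\equiv s_i$ for independent uniform signs $s_i$. Given the signs, the data follow \eqref{eq:model} with mean function $\bar s=\sum_im_is_i/N$ and bounded effects $s_i-\bar s$, whose weighted average is zero. Theorem \ref{thm:oracle}, applied as in the proof of Theorem \ref{thm:main}, gives $\E\|\hat f_{\hat r}-\bar s\|_Q^2\to0$ as $N,N_r\to\infty$. Since $\E\bar s^2=1/n_*$, the risk is at least $1/(2n_*)-o(1)$. If $m_1=n$ and all other $m_i$ equal $1$, then $n_*\le4$ for every $n$.

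Second, WXX deduce \eqref{eq:simple} from \eqref{eq:cond} by comparing the terms of their first bound. That comparison leaves a factor $(\log N_r)^5$, which the logarithm in $\omega_N$ does not absorb. Their Theorem 4 does not fix the class used for the ratio, and with $\cV_0$ we obtain the conclusion under exactly their condition. For the whole class $\cV$ we claim it only under the strengthened condition.

The method also applies to an unbounded ratio. Let $r_\xi=\min\{r,\xi\}$ and, for a class $\cF$ of size $\cS$, put
\[
\mathcal E(\xi)=\cS^{-2\zeta/d}+\xi\Big\{\frac1{n_*}+\frac{\cS(\log N)^4}{N}\Big\}+\frac{\kappa_\delta}{\xi^{1+\delta}}.
\]

\begin{theorem}\label{thm:unb}
Let Assumptions \ref{a:ac} and \ref{a:low}--\ref{a:tail} hold, with $\xi\ge1$ and $r_\xi\in\cH^\alpha(\xi)$. Let $\cF$ be admissible for $N$ and bounded by $B_1$, with $\cS\lesssim\cB$. Let $\cV$ be admissible for $N_r$ and bounded by $\xi$, with size $\cS_r$ and parameter bound at least $C\max\{\cS_r,\xi\}$ for a large constant $C$. Then
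\[
\E\|\hat f_{\hat r}-f_0\|_Q^2\lesssim\mathcal E(\xi)+\frac{\xi^2}{M}\Big\{\cS_r^{-2\alpha/d}+\frac{\cS_r(\log N_r)^2}{N_r}\Big\}.
\]
\end{theorem}

This is a variant of Theorem 6 of WXX. The rates in their Theorems 5 and 6 omit the factor $\xi^2$, the squared H\"older radius of $r_\xi$, from the approximation error. We keep that factor and do not claim those two rates.

\subsection{When the density ratio is known}

With known weights the third term of Theorem \ref{thm:oracle} vanishes. This gives Theorems 7 and 8 of WXX, again with $n_*$ for $n$.

\begin{theorem}\label{thm:known}
Let Assumptions \ref{a:ac}, \ref{a:f} and \ref{a:tail} hold.
\begin{itemize}
\item[(i)] Under Assumption \ref{a:up}, with $\cF$ as in Theorem \ref{thm:main}, $\E\|\hat f_r-f_0\|_Q^2\lesssim\Gamma(n_*^{-1}+\omega_N)$.
\item[(ii)] Under Assumption \ref{a:mom}, put $\nu=(1+\delta)/(2+\delta)$. Let $\cF$ be admissible for $N$ and bounded by $B_1$, with $\cB\asymp N^{d/(d+2\zeta/\nu)}$ and $\cS\asymp\cB(\log N)^{-5d/(2\zeta+d)}$. Let $a=n_*^{-1}+\cD\cS(\log\cS)(\log N)^3/N$ and $\xi=(\kappa_\delta/a)^{1/(2+\delta)}$. Then
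\[
\E\|\hat f_{r_\xi}-f_0\|_Q^2\lesssim\kappa_\delta^{1/(2+\delta)}\big\{n_*^{-\nu}+N^{-2\zeta/(d+2\zeta/\nu)}(\log N)^{10\zeta/(2\zeta+d)}\big\}.
\]
\end{itemize}
\end{theorem}

\section{Conclusion and Discussion}\label{sec:end}

Given the weights and the subject effects, the observations are independent. Clustering then shifts the regression function by $\bar f$, and estimating the ratio multiplies the target measure by $\hat r/r$. Each perturbation costs its squared $L_2(Q)$ norm, and neither cost involves the complexity of $\cF$. Since Theorem \ref{thm:oracle} allows dependent effects, it also applies to correlated subjects whenever $\E\|\bar f\|_Q^2$ can be bounded. We have not optimized the logarithms. Sharper but more elaborate approximation results, such as that of \citet{Nagler}, can be inserted into Theorem \ref{thm:oracle} and \eqref{eq:ratio-oracle}.

\appendix

\section{Overview}

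Section \ref{app:stoch} proves the exponential inequality and Theorem \ref{thm:oracle}. Section \ref{app:net} proves the two facts about networks that we need, namely approximation and entropy. Section \ref{app:main} proves Theorems \ref{thm:ratio} and \ref{thm:main}. Section \ref{app:ext} treats unbounded and known ratios, and is not needed for the main theorem.

\section{Proofs of the Results in Section \ref{sec:theory}}

\subsection{Proofs for the Stochastic Error}\label{app:stoch}

The following lemma is a form of the classical exponential moment argument for finite classes; see, for example, \citet{Barron}.

\begin{lemma}\label{lem:exp}
Let $Z=\sum_kZ_k$ be a finite sum of independent random functionals on a function class $\cG$. Let $\Phi$ be a deterministic functional and $b>0$, and suppose that for all $g\in\cG$ and all $k$,
\[
|Z_k(g)|\le b,\qquad \Phi(g)\le\E Z(g)-\frac1b\sum_k\E Z_k(g)^2.
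\]
If $\Phi-Z$ is $\Lambda$-Lipschitz in the supremum norm, then every random element $\hat g$ of $\cG$ satisfies
\[
\E\Phi(\hat g)\le\E Z(\hat g)+b\log\cN(\epsilon,\cG)+\Lambda\epsilon\qquad(\epsilon>0).
\]
\end{lemma}

\begin{proof}
Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, we have $\E e^{-Z_k(g)/b}\le\exp\{-\E Z_k(g)/b+\E Z_k(g)^2/b^2\}$. Multiplying over $k$ gives $\E e^{(\Phi-Z)(g)/b}\le1$. For a smallest $\epsilon$-cover $\mathcal C\subset\cG$,
\[
(\Phi-Z)(\hat g)\le\Lambda\epsilon+b\log\sum_{g\in\mathcal C}e^{(\Phi-Z)(g)/b}.
\]
Take expectations and apply Jensen's inequality to the logarithm.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:oracle}}

\begin{proof}
Norms and inner products are those of $L_2(\mu)$. Let $\E_0$ denote expectation given $w,f_1,\dots,f_n$. Under this conditioning the pairs $(X_{ij},\varepsilon_{ij})$ remain independent and keep their laws. Put $\cG=\cF-f_0$ and $\eta_{ij}=f_i(X_{ij})+\varepsilon_{ij}$, and for $g\in\cG$ write $h=wg/\rho$. By \eqref{eq:fhat}, $\hat g=\hat f_w-f_0$ minimizes over $\cG$ the functional
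\[
\widehat L(g)=\frac1N\sum_{i,j}(wg)(X_{ij})\{g(X_{ij})-2\eta_{ij}\},
\]
whose conditional mean is $\E_0\widehat L(g)=\int wg(g-2\bar f)\,dP=\langle h,g-2\bar f\rangle$.

\emph{Step 1: completing the square.} Let $\Delta=2B_1^2\|w/\rho-1\|^2+4\|\bar f\|^2$. Since $|g|\le2B_1$, we have $\frac12\|h-g\|^2+4\|\bar f\|^2\le\Delta$. Hence
\begin{equation}\label{eq:square}
\begin{split}
\E_0\widehat L(g)-\tfrac14\|h\|^2&=\tfrac12\|g\|^2-\tfrac12\|h-g\|^2-4\|\bar f\|^2+\tfrac14\|h-4\bar f\|^2\\
&\ge\tfrac12\|g\|^2-\Delta.
\end{split}
\end{equation}
In the other direction,
\begin{equation}\label{eq:upper}
\E_0\widehat L(g)\le\tfrac12\|h\|^2+\tfrac12\|g-2\bar f\|^2\le2\|g\|^2+\|h-g\|^2+4\|\bar f\|^2\le2\|g\|^2+2\Delta.
\end{equation}

\emph{Step 2: truncation.} Put $\tau=2A\log N$ and $b=36\xi\tau^2/N$, and note that $|g|\le2A\le\tau$. Define
\[
Z_{ij}(g)=\frac1N(wg)(X_{ij})\{g(X_{ij})-2\eta_{ij}\mathbf 1_{|\eta_{ij}|\le\tau}\},\qquad
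R=\frac{2\xi\tau}{N}\sum_{i,j}|\eta_{ij}|\mathbf 1_{|\eta_{ij}|>\tau}.
\]
Then $Z=\sum_{i,j}Z_{ij}$ satisfies $|Z-\widehat L|\le R$ on $\cG$. Convexity and Assumption \ref{a:tail} give $\E e^{|\eta_{ij}|/A}\le2$. For $u\ge0$ we have $u\mathbf 1_{u>\tau}\le2Ae^{u/(2A)}e^{(u-\tau)/(2A)}=2Ae^{u/A}/N$. Therefore $\E R\le8\xi\tau A/N\le b$. Moreover $|Z_{ij}(g)|\le3\tau|wg|(X_{ij})/N\le b$, and so
\begin{equation}\label{eq:var}
\sum_{i,j}\E_0Z_{ij}(g)^2\le\frac{9\tau^2}{N}\int\rho h^2\,d\mu\le\frac b4\|h\|^2.
\end{equation}

\emph{Step 3: applying the lemma.} By \eqref{eq:square} and \eqref{eq:var}, Lemma \ref{lem:exp} applies under $\E_0$ with $\Phi(g)=\frac12\|g\|^2-\Delta-\E_0R$. The Lipschitz constants of $\Phi$ and $Z$ are at most $\xi\tau$ and $4\xi\tau$, so $\Lambda\epsilon\le b$ for $\epsilon=A/N$. For any fixed $g\in\cG$, minimality gives $Z(\hat g)\le\widehat L(\hat g)+R\le\widehat L(g)+R$. With \eqref{eq:upper}, the lemma yields
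\[
\tfrac12\E_0\|\hat g\|^2\le2\|g\|^2+3\Delta+2\E_0R+b\{\log\cN(A/N,\cF)+1\}.
\]
Take expectations, use $\E R\le b$, multiply by $2$, and take the infimum over $g$.
\end{proof}

\subsection{Proofs for the Network Classes}\label{app:net}

\subsubsection{Proof of Theorem \ref{thm:approx}}

The functions $\psi_k$ below are the simplicial hat functions used by \citet{Y18} and WXX. We describe them by random rounding, as for the extension of \citet{Lov}. The squaring network is due to \citet{Y17}; see also \citet{SH}. Computing the coefficients before multiplying is a device also used by \citet{Lu}.

\begin{proof}
\emph{Step 1: a partition of unity.} For $k\in\{0,\dots,K\}^d$ and $x\in\Omega$, let
\[
\psi_k(x)=\sigma\Big(1-\max_j\sigma(Kx_j-k_j)-\max_j\sigma(k_j-Kx_j)\Big).
\]
This is the length of the interval $\{u\in[0,1):\lfloor Kx_j+u\rfloor=k_j\text{ for all }j\}$. These intervals partition $[0,1)$, so $\sum_k\psi_k=1$. Also $\psi_k(x)=0$ unless $\|x-k/K\|_\infty<1/K$. Computing the maxima along binary trees with $\max\{y,z\}=y+\sigma(z-y)$ realizes $\psi_k$ exactly, with size $O(d)$ and depth $O(\log 2d)$.

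\emph{Step 2: collecting monomials.} Let $T_k$ be the Taylor polynomial of $f$ of degree $t$ at $k/K$. Taylor's formula and $\sum_{|\gamma|=t}1/\gamma!\le d^t$ give $|f(x)-T_k(x)|\le Bd^t\|x-k/K\|_\infty^\zeta$. Thus $p=\sum_k\psi_kT_k$ satisfies $\|f-p\|_\infty\le Bd^tK^{-\zeta}$.

Let $J\le(d+1)^t$ be the number of monomials of degree at most $t$. The coefficients of each polynomial $(x-k/K)^\gamma/\gamma!$ lie in $[-1,1]$. Hence $T_k(x)=BJ\sum_{|\beta|\le t}a_{k\beta}x^\beta$ with $|a_{k\beta}|\le1$, and
\[
p(x)=BJ\sum_{|\beta|\le t}h_\beta(x)\,x^\beta,\qquad h_\beta=\sum_ka_{k\beta}\psi_k,\qquad|h_\beta|\le1.
\]
Each $h_\beta$ is exactly a network. At most $tJ$ multiplications remain, whatever the value of $K$.

\emph{Step 3: multiplication.} On $[0,1]$ let $q(u)=u-u^2$ and $\theta(u)=2u-4\sigma(u-\frac12)$. Then $\theta$ maps $[0,1]$ to itself and $4q=\theta+q\circ\theta$. Iterating $L$ times gives
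\[
\Big|u^2-u+\sum_{l=1}^L4^{-l}\theta^{\circ l}(u)\Big|=4^{-L}q(\theta^{\circ L}(u))\le4^{-L-1}.
\]
Use $yz=|(y+z)/2|^2-|(y-z)/2|^2$ and clip the result to $[-1,1]$. This gives a network of depth and size $O(L)$ that multiplies two numbers in $[-1,1]$ with error at most $4^{-L}$. Multiply $h_\beta$ successively by the factors of $x^\beta$. These factors lie in $[0,1]$, so the errors add, and summing over $\beta$ gives a network $\phi$ with $\|p-\phi\|_\infty\le tBJ^24^{-L}$. This is at most $BK^{-\zeta}$ for some $L\le C\log(2dK)$.

The depth of $\phi$ is at most $C\log(2dK)$. The $\psi_k$ and $h_\beta$ use $O((d+J)(K+1)^d)$ parameters. The multiplications, and carrying values between layers by $y=\sigma(y)-\sigma(-y)$, use at most $C(d+J)\log(2dK)$ more. Since $\log(2dK)\le(K+1)^d$, the size is as stated. Every parameter is $O(\max\{K,BJ\})$.
\end{proof}

\subsubsection{Entropy and admissible classes}

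The next bound is the standard parameter count, as in \citet{SH}. We include its proof.

\begin{lemma}\label{lem:entropy}
Let $\cG$ be any set of ReLU FNNs with depth $\cD\ge1$, size at most $\cS$ and parameters in $[-\cB,\cB]$, where $\cS\ge d+1$ and $\cB\ge1$. For $0<\epsilon\le1$ and an absolute constant $C$,
\[
\log\cN(\epsilon,\cG)\le C\cS\{\cD\log(\cS\cB)+\log(1/\epsilon)\}.
\]
\end{lemma}

\begin{proof}
A hidden unit with no nonzero incoming parameter can be deleted, so we may give every hidden layer width $\cS$. There are then at most $(\cD+1)(\cS+1)^2$ parameter positions. Put $H=\cS\cB$. By induction, the outputs of layer $l$ are bounded by $H^l$.

Suppose two networks are supported on the same $\cS$ positions and their parameters differ by at most $\lambda$. The largest difference $e_l$ between their outputs at layer $l$ satisfies $e_0=0$ and $e_{l+1}\le He_l+\cS\lambda H^l$. Thus $e_{\cD+1}\le(\cD+1)\lambda H^{\cD+1}$, and we choose $\lambda$ to make this bound equal to $\epsilon$. Fixing $\cS$ positions, and an interval of length $\lambda$ for each, covers $\cG$ by at most $\{(\cD+1)(\cS+1)^2\lceil2\cB/\lambda\rceil\}^{\cS}$ cells of diameter at most $\epsilon$. Choose one member of $\cG$ from each cell that meets $\cG$.
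\end{proof}

Now let $\cG$ be admissible for $N$ and bounded by $a$, and let $f\in\cH^\zeta(B)$ satisfy $\|f\|_\infty\le a$. Apply Theorem \ref{thm:approx} with $K=\lfloor c\min\{\cS,\cB\}^{1/d}\rfloor$ for a small constant $c$. Clip the output by $y\mapsto\sigma(y+a)-\sigma(y-a)-a$, which does not increase the error. Then pad to depth $\cD$ with identity layers, at a cost of $O(\cD)=o(\cS)$ parameters. The result lies in $\cG$ once $N$ is large and $\cB\ge C\max\{B,a\}$. Together with Lemma \ref{lem:entropy}, this gives, for any fixed $c'>0$,
\begin{equation}\label{eq:class}
\inf_{\phi\in\cG}\|f-\phi\|_\infty\lesssim B\min\{\cS,\cB\}^{-\zeta/d},\qquad
\log\cN(c'/N,\cG)\lesssim\cS(\log N)^2.
\end{equation}

\subsection{Proofs for an Unknown Bounded Density Ratio}\label{app:main}

\subsubsection{Proof of Theorem \ref{thm:ratio}}

\begin{proof}
Let $Z(v)$ be the sum of the independent variables $(v^2-r^2)(U_k)/N_2$ and $-2(v-r)(V_k)/N_Q$. By \eqref{eq:rhat}, $\hat r$ minimizes $Z$. The mean $\ell(v)=\E Z(v)$ equals $\|v-r\|_P^2$, so
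\begin{equation}\label{eq:two}
\|v-r\|_P^2\le\ell(v),\qquad\|v-r\|_Q^2\le\Gamma\ell(v).
\end{equation}
Put $b=8\Gamma^2/N_r$. Each summand is bounded by $b$. By \eqref{eq:two}, the second moments sum to at most $(4\Gamma^2/N_2+4\Gamma/N_Q)\ell(v)\le b\,\ell(v)/2$. Both $Z$ and $\ell$ are $4\Gamma$-Lipschitz. Lemma \ref{lem:exp}, with $\Phi=\ell/2$, $\Lambda=6\Gamma$ and $\epsilon=1/N_r$, gives
\begin{equation}\label{eq:ratio-oracle}
\E\|\hat r-r\|_P^2\le\E\ell(\hat r)\le2\inf_{v\in\cV}\ell(v)+\frac{16\Gamma^2}{N_r}\{\log\cN(1/N_r,\cV)+1\}.
\end{equation}
Let $\epsilon_r=N_r^{-\alpha/(2\alpha+d)}$. By \eqref{eq:class}, the two terms on the right are $\lesssim\Gamma^2\epsilon_r^2$ and $\lesssim\Gamma^2\epsilon_r^2(\log N_r)^3$. This proves the first assertion.

For the second, we use the Kolmogorov--Tikhomirov bound $\log\cN(\epsilon,\cH^\alpha(1))\le C_{\alpha,d}\,\epsilon^{-d/\alpha}$ \citep[Theorem 2.7.1]{VW}. Take a smallest $\Gamma\epsilon_r$-cover of $\cH^\alpha(\Gamma)$, and replace each of its members by the approximant in $\cV$ given by \eqref{eq:class}. The resulting class $\cV_0$ satisfies $\log|\cV_0|\lesssim\epsilon_r^{-d/\alpha}=N_r\epsilon_r^2$ and $\min_{v\in\cV_0}\|v-r\|_\infty\lesssim\Gamma\epsilon_r$. Inequality \eqref{eq:ratio-oracle} holds for any class bounded by $\Gamma$, and for $\cV_0$ its right side is $\lesssim\Gamma^2\epsilon_r^2$.
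\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Apply Theorem \ref{thm:oracle} with $\rho=r$, $\xi=\Gamma$ and $w=\hat r$. Then $\mu=Q$ and
\[
\|\hat r/r-1\|_Q^2=\int\frac{(\hat r-r)^2}{r}\,dP\le\frac{\|\hat r-r\|_P^2}{M}.
\]
By \eqref{eq:cluster} and \eqref{eq:class},
\[
\E\|\hat f_{\hat r}-f_0\|_Q^2\lesssim\cS^{-2\zeta/d}+\frac{\Gamma}{n_*}+\frac{\E\|\hat r-r\|_P^2}{M}+\frac{\Gamma\cS(\log N)^4}{N}.
\]
The prescribed size satisfies $\cS^{-2\zeta/d}\asymp\cS(\log N)^5/N\asymp\omega_N$, so Theorem \ref{thm:ratio} gives \eqref{eq:main}.

Condition \eqref{eq:cond} implies $\Gamma^2M^{-1}N_r^{-2\alpha/(2\alpha+d)}\lesssim\Gamma N^{-2\zeta/(2\zeta+d)}\le\Gamma\omega_N$. The strengthened condition implies the same with an extra factor $(\log N_r)^3$ on the left. The two parts of Theorem \ref{thm:ratio} now give \eqref{eq:simple} in both cases.
\end{proof}

\subsection{Proofs for Unbounded and Known Density Ratios}\label{app:ext}

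Take $\rho=r_\xi$ in Theorem \ref{thm:oracle}. Then $\mu(\Omega)\le1$. Since $r-r_\xi\le r^{2+\delta}\xi^{-1-\delta}$, we have $\|g\|_Q^2\le\|g\|_\mu^2+4B_1^2\kappa_\delta\xi^{-1-\delta}$ whenever $|g|\le2B_1$. For an admissible $\cF$ with $\cS\lesssim\cB$, \eqref{eq:cluster} and \eqref{eq:class} therefore give
\begin{equation}\label{eq:trunc}
\E\|\hat f_w-f_0\|_Q^2\lesssim\mathcal E(\xi)+\E\|w/r_\xi-1\|_\mu^2.
\end{equation}

\subsubsection{Proof of Theorem \ref{thm:unb}}

\begin{proof}
Since $r_\xi\ge M$, the last term of \eqref{eq:trunc} with $w=\hat r$ is at most $\E\|\hat r-r_\xi\|_P^2/M$. Define $Z$ as in the proof of Theorem \ref{thm:ratio}, with $r_\xi$ in place of $r$. Its mean is now
\[
\ell(v)=\|v-r_\xi\|_P^2+2\int(r-r_\xi)(r_\xi-v)\,dP.
\]
Where $r>r_\xi$ we have $r_\xi=\xi$, and hence $0\le r_\xi-v\le2\xi$. Writing $dQ=r_\xi\,dP+(r-r_\xi)\,dP$, we see that \eqref{eq:two} holds with $(r_\xi,\xi)$ in place of $(r,\Gamma)$. So does \eqref{eq:ratio-oracle}, by the same proof.

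To bound $\inf_v\ell(v)$, add to the approximant of $r_\xi$ its uniform error bound before clipping. This gives $v\in\cV$ with $0\le v-r_\xi\lesssim\xi\cS_r^{-\alpha/d}$. Then $v=\xi$ wherever $r>r_\xi$, so $\ell(v)=\|v-r_\xi\|_P^2\lesssim\xi^2\cS_r^{-2\alpha/d}$. The entropy bound in \eqref{eq:class} finishes the proof.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:known}}

\begin{proof}
For (i), take $w=\rho=r$ in the proof of Theorem \ref{thm:main}. The term $\|w/\rho-1\|_Q^2$ is zero, so Assumptions \ref{a:hol} and \ref{a:low} are not needed.

For (ii), take $w=r_\xi$ in \eqref{eq:trunc}. The choice of $\xi$ gives $\xi a=\kappa_\delta\xi^{-1-\delta}=\kappa_\delta^{1/(2+\delta)}a^\nu$, so
\[
\mathcal E(\xi)\lesssim\cS^{-2\zeta/d}+\kappa_\delta^{1/(2+\delta)}\big[n_*^{-\nu}+\{\cS(\log N)^5/N\}^\nu\big].
\]
Both $\cS^{-2\zeta/d}$ and $\{\cS(\log N)^5/N\}^\nu$ are $\lesssim N^{-2\zeta/(d+2\zeta/\nu)}(\log N)^{10\zeta/(2\zeta+d)}$. Since $\kappa_\delta\ge1$, the claim follows.
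\end{proof}

\end{document}
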